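\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Qual}{\texttt{Qual}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MAV}{\mathcal{M}_{\mathrm{AV}}}
\newcommand{\MT}{\mathcal{M}_{\mathrm{teller}}}
\newcommand{\MP}{\mathcal{M}_{\mathrm{panel}}}

\title{Optimal Decentralised Update Selection\\ with Sufficiently Many Semi-Strategic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model of Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io, in which weighted experts select a system update using approval ballots, have private stakes in the result, and lie only when this strictly benefits them. Their mechanism has approximate pure equilibria and a stated Price of Anarchy of $2$. We give a deterministic mechanism with the same ballots that, for at least $10^4$ experts, always has an \emph{exact} pure equilibrium and has Price of Anarchy \emph{exactly $1$}. This holds for any number of proposals, for all weights, beliefs and private stakes, and with arbitrarily small nonnegative rewards. For any number of experts, a simpler mechanism has exact pure equilibria and Price of Anarchy at most $(1+\sqrt5)/2$, provided that the lightest expert satisfies the original restrictions on private stakes. We also show that the original bound of $2$ fails as stated, and that no deterministic mechanism for which honest voting is always an equilibrium has bounded Price of Anarchy.
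\end{abstract}

\section{Introduction}

A blockchain has no owner who can decide which software it should run next. Few users are able to judge a proposed update, and those who are often stand to gain from one proposal or another. The protocol must therefore obtain advice from interested parties, and it can test only the proposal that it adopts.

Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io \cite{ABLM} model this as a vote among weighted experts. The quality of a proposal is the total weight of the experts who are sufficiently confident in it. The experts are \emph{semi-strategic}: they maximise their utility, but cast a false vote only if correcting it would hurt them. The mechanism $\MAV$ of \cite{ABLM} combines weighted approval voting with rewards for correct predictions. It need not have an exact equilibrium. The main results of that paper, Theorems 3.7 and 3.8, state that under restrictions on the private stakes, honest voting is an approximate equilibrium and every approximate equilibrium attains half of the optimal quality. The conditions of the first theorem force its approximation factor to exceed $2$.

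In this work we ask how much of this loss is necessary. We keep the ballots, the experts and the benchmark, and redesign the selection rule and the rewards. Once the number of experts reaches an absolute constant, the approximation in the equilibrium, the loss in quality and the restrictions on the stakes can all be removed together.

\subsection{Our Contributions}

All our results concern pure equilibria of the single-round game with semi-strategic experts.
\begin{itemize}
\item In Section \ref{sec:av} we show that $\MAV$ has unbounded Price of Anarchy under the hypotheses of \cite[Theorem 3.8]{ABLM}. The same is true of every deterministic mechanism for which honest voting is always an equilibrium.
\item In Section \ref{sec:teller} we give a mechanism for any number of experts. If the lightest expert satisfies the restrictions of \cite{ABLM}, it has an exact equilibrium, and every exact or approximate equilibrium is within a factor $\varphi=(1+\sqrt5)/2$ of optimal. The factor is $1$ for equal weights and for two experts.
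\item In Section \ref{sec:panel} we prove our main result, Theorem \ref{thm:main}. With at least $10^4$ experts, and no restriction on beliefs or stakes, there is a mechanism that always has an exact equilibrium and selects an optimal proposal in every exact equilibrium.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{ABLM}, and we know of no later improvement of its guarantees. Eliciting forecasts that determine a decision is studied by Othman and Sandholm \cite{OS} and Chen et al.\ \cite{CKRS}. Boutilier \cite{Bou} and Wuthrich, York and Parkes \cite{WYP} allow the experts to care about the decision itself. In these papers the reports are probabilities and the incentives come from scoring them.

Our incentives are closer to those in implementation with a preference for honesty, developed by Matsushima \cite{Mat}, Dutta and Sen \cite{DS}, and Kartik, Tercieux and Holden \cite{KTH}. We borrow a basic idea from this literature: a report that does not affect its sender's payoff is honest, and other reports can be rewarded for agreeing with it. The mechanisms there ask agents to describe the state of the world, including the preferences of others. Similarly, the implementation of majority rule by Kirneva and N\'u\~nez \cite{KN} adds nominations to the votes. An approval ballot has no room for such messages, since each of its bits may be needed to identify the optimum. Making that room is our main technical task, and we use classical tools from Sperner theory \cite{Lub} for it.

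Semi-strategic behaviour is also a vote-by-vote form of truth bias. Equilibria of fixed voting rules with truth-biased voters are analysed, for example, by Elkind et al.\ \cite{EMOS} for plurality and by Lee \cite{Lee} for multi-winner approval voting.

\section{Preliminaries}

There are experts $N=\{1,\dots,n\}$ with public weights $w_i>0$, and proposals $U=\{1,\dots,k\}$ with $k\ge2$. We write $w(S)=\sum_{i\in S}w_i$. Proposal $j$ is good ($q_j=1$) or bad ($q_j=0$), and $q_j$ is revealed only if $j$ is selected. Expert $i$ assigns probability $p_{ij}$ to $q_j=1$. She collects an external reward $g_{ij}\ge0$ if $j$ is selected and is good. The mechanism knows neither $p_{ij}$ nor $g_{ij}$.

The experts simultaneously submit ballots $\rr_i\in\{0,1\}^k$. A deterministic mechanism, which may depend on the weights, selects $j=x(\rr)$ and pays $f_i(\rr,j,q_j)$ to expert $i$. Her utility is
\[
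u_i(\rr)=p_{ij}g_{ij}+p_{ij}f_i(\rr,j,1)+(1-p_{ij})f_i(\rr,j,0).
\]
For a fixed threshold $T\in(0,1)$, the \emph{honest vote} $h_{ij}$ is $1$ if $p_{ij}\ge T$ and $0$ otherwise. The benchmark is
\[
\Qual[j]=\sum_{i\in N}w_ih_{ij},\qquad \opt=\max_{j\in U}\Qual[j].
\]
A mechanism may also select nothing, with quality $0$, although ours never do. We write $\rr\oplus(i,j)$ for the profile obtained by flipping the vote $r_{ij}$.

\begin{definition}[Equilibrium]
For $\eps\ge0$, a profile $\rr$ is a \emph{$(1+\eps)$-equilibrium} if for every expert $i$:
\begin{itemize}
\item[(E1)] $u_i(\rr_i',\rr_{-i})\le u_i(\rr)+\eps\max\{u_i(\rr),0\}$ for every ballot $\rr_i'$;
\item[(E2)] $u_i(\rr\oplus(i,j))<u_i(\rr)$ whenever $r_{ij}\ne h_{ij}$.
\end{itemize}
When $\eps=0$ we call $\rr$ an \emph{exact equilibrium}.
\end{definition}

Condition (E2) is the semi-strategic condition of \cite{ABLM}. In (E1), that paper has $(1+\eps)u_i(\rr)$ on the right. The two versions agree for nonnegative utilities. Ours admits every profile that theirs does, and every exact Nash equilibrium, so our upper bounds apply to both. The \emph{Price of Anarchy} is the supremum of $\opt/\Qual[x(\rr)]$ over the instances and equilibria under consideration, with $0/0=1$.

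\begin{definition}[Regular Experts]
Fix $G\ge0$ and $L>0$. Expert $i$ is \emph{regular} if, for every $j$,
\[
g_{ij}\le Gw_i,\qquad\text{and}\qquad p_{ij}<T\ \Longrightarrow\ p_{ij}g_{ij}<Lw_i(T-p_{ij}).
\]
\end{definition}

In the notation of \cite{ABLM}, where external rewards are divided by $w_i$, the first condition is assumed in Theorem 3.7 with $G=a\delta$. The second is assumed in Theorem 3.8 with $L=a+s$. Both are imposed there on all experts.

We use two classical facts. \emph{Hall's theorem} \cite{Hall} implies that a finite bipartite graph has a matching covering its left side if it has nonnegative edge weights that sum to $1$ at each left vertex and to at most $1$ at each right vertex. The \emph{LYM inequality} \cite{Lub} says that an antichain $\cA$ of subsets of a finite set $B$, that is, a family in which no member contains another, satisfies $\sum_{A\in\cA}\binom{|B|}{|A|}^{-1}\le1$.

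\section{Approval Voting and Honest Equilibria}\label{sec:av}

The mechanism $\MAV$ selects a proposal with the largest approving weight. Per unit of weight, an expert who approved the winner receives $a$ if it is good and $-s$ if it is bad. An expert who disapproved it receives $0$ or $a'$, respectively. The parameters in \cite[Theorem 3.7]{ABLM} satisfy $a>a'>0$, $s\ge0$ and $Ta-(1-T)s=(1-T)a'$.

\begin{proposition}\label{prop:av}
With these parameters, $\MAV$ has unbounded Price of Anarchy, even over exact equilibria with two experts, two proposals and no external rewards.
\end{proposition}
\begin{proof}
Let $w_1=K>1$, $w_2=1$, $(p_{11},p_{12})=(0,T)$ and $(p_{21},p_{22})=(1,0)$. Suppose that expert 1 approves nothing and expert 2 is honest. Proposal 1 wins, and expert 2 gets her largest possible utility $a$. Expert 1 gets $Ka'$. Any ballot approving proposal 1 would give her $-Ks$. Approving only proposal 2 would make it win and give her $K(1-T)a'<Ka'$. Her ballot is thus her unique best response, so (E1) and (E2) hold. The winner has quality $1$, whereas $\opt=K$.
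\end{proof}

All beliefs below $T$ in this example are $0$, so it meets the hypotheses of \cite[Theorem 3.8]{ABLM}. The step of that proof which fails is Case 2b: an expert can strictly prefer a winner she considers bad, because she is paid for opposing it. The next result shows that a repair has to give up honest voting.

\begin{theorem}\label{thm:imp}
Fix $n,k\ge2$, $G,L>0$ and $\eps\ge0$, and consider the instances in which all experts are regular. If honest voting is a $(1+\eps)$-equilibrium of a deterministic mechanism on every such instance, then its Price of Anarchy over $(1+\eps)$-equilibria on these instances is unbounded.
\end{theorem}
\begin{proof}
Suppose it is less than some $K>1$. Let $w_1=K$ and let all other weights be $1$. Set $p_{21}=1$, $p_{11}=T/2$, $p_{12}=z$ and $g_{11}=\gamma$, and let all other beliefs and external rewards be $0$. All experts are regular for $z\in[0,1]$ and $0\le\gamma\le\gamma_0:=\min\{G,L\}$.

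Let $\rr$ be the honest profile for $z<T$, and let $\rr'=\rr\oplus(1,2)$ be the honest profile for $z\ge T$. The assumed bound forces $x(\rr)=1$ and $x(\rr')=2$. The conditions of the experts other than 1 do not involve $(z,\gamma)$, so they hold at both profiles for all $(z,\gamma)$. The difference $\Delta(z,\gamma)=u_1(\rr')-u_1(\rr)$ is continuous, and is strictly decreasing in $\gamma$.

Expert 1 satisfies (E1) at $\rr$ for all $z<T$, and by continuity also for $z=T$. At $(T,\gamma_0)$ the profile $\rr$ has ratio $K$, so it must violate (E2). Thus $\Delta(T,\gamma_0)\ge0$. It follows that $\Delta(T,0)>0$, and so $\Delta(z,0)>0$ for some $z<T$.

In this last instance expert 1 satisfies (E2) at $\rr'$. She also satisfies (E1) there, since she does so at $\rr$ and her utility at $\rr'$ is higher. Hence $\rr'$ is a $(1+\eps)$-equilibrium of quality $0$, while $\opt=1$. This is a contradiction.
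\end{proof}

\section{Voting with a Teller}\label{sec:teller}

A single dishonest ballot is enough to escape Theorem \ref{thm:imp}. Fix an expert $t$ of minimum weight, the \emph{teller}. Let
\[
Q_\ell=\sum_{i\ne t}w_ir_{i\ell},\qquad Q^\star=\max_{\ell\in U}Q_\ell .
\]
If $0<Q^\star<\varphi w_t$, call $\ell$ \emph{eligible} when $Q_\ell>0$. Otherwise, call $\ell$ eligible when $Q_\ell=Q^\star$. Some proposal is always eligible.

The mechanism $\MT$ selects the first proposal approved by the teller, or proposal 1 if she approves none. Every other expert receives a fixed nonnegative reward. If $j$ is selected, the teller receives
\[
f_t(\rr,j,q_j)=w_t\cdot\begin{cases}L(q_j-T),&\text{if $j$ is eligible},\\ -(G+L),&\text{otherwise}.\end{cases}
\]

\subsection{Equilibria of $\MT$}

\begin{proposition}
The mechanism $\MT$ always has an exact equilibrium. In every $(1+\eps)$-equilibrium, all experts other than the teller vote honestly.
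\end{proposition}
\begin{proof}
The utility of an expert $i\ne t$ does not depend on her ballot. She therefore always satisfies (E1), and satisfies (E2) exactly when she is honest. Let all these experts be honest. Among the teller's best responses, choose one with the fewest false votes. Correcting any of them gives a ballot that is not a best response, so she satisfies (E2) as well.
\end{proof}

\subsection{Price of Anarchy of $\MT$}

\begin{theorem}\label{thm:teller}
Suppose that the teller is regular. For every $\eps\ge0$, the winner $j$ of any $(1+\eps)$-equilibrium of $\MT$ satisfies
\[
\opt\le\varphi\cdot\Qual[j]\qquad\text{and}\qquad\opt\le\Qual[j]+\min_i w_i .
\]
If all weights are equal, or if $n\le2$, then $\Qual[j]=\opt$.
\end{theorem}
\begin{proof}
Since the others are honest, $\Qual[\ell]=Q_\ell+w_th_{t\ell}$. By selecting an eligible $\ell$, the teller gets
\[
v_\ell=p_{t\ell}g_{t\ell}+Lw_t(p_{t\ell}-T)>-Lw_t .
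\]
By regularity, $v_\ell\ge0$ if and only if $h_{t\ell}=1$, and an ineligible proposal gives her at most $-Lw_t$. An expert with negative utility satisfies (E1) only at a best response. Hence $j$ is eligible, and $h_{tj}\ge h_{t\ell}$ for every eligible $\ell$. There are three cases.
\begin{itemize}
\item If $Q^\star=0$, every proposal is eligible, so $j$ is optimal.
\item If $Q^\star\ge\varphi w_t$, then $\Qual[j]\ge Q^\star$ and $\opt\le Q^\star+w_t\le(1+1/\varphi)Q^\star=\varphi Q^\star$.
\item Otherwise $Q_j>0$, and so $Q_j\ge w_t$ because the teller is lightest. An ineligible proposal has quality at most $w_t\le\Qual[j]$. An eligible $\ell$ satisfies
\[
\Qual[\ell]-\Qual[j]\le Q_\ell-Q_j<(\varphi-1)w_t\le(\varphi-1)\Qual[j].
\]
\end{itemize}
Both inequalities follow in each case.

If the weights are equal or $n\le2$, all the $Q_\ell$ are integer multiples of one number that is at least $w_t$. As $\varphi<2$, the eligible proposals are then exactly those with $Q_\ell=Q^\star$, and $j$ has the highest quality among them. Any other proposal has $Q_\ell\le Q^\star-w_t$, and so has quality at most $Q^\star$.
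\end{proof}

\begin{remark}
The teller's reward may be negative. Adding $LTw_t$ to all her rewards makes it nonnegative in equilibrium and leaves the exact equilibria unchanged.
\end{remark}

\section{Voting with a Panel}\label{sec:panel}

The teller uses her ballot to name the winner, so part of her opinion is lost. She also controls the outcome, so her stakes must be bounded. We now remove both drawbacks.

\begin{theorem}\label{thm:main}
For all $n\ge10^4$, $k\ge2$, positive weights and $b>0$, there is a deterministic mechanism $\MP$ with rewards $f_i\in\{0,bw_i,2bw_i\}$ such that, for all beliefs and external rewards:
\begin{enumerate}
\item[(i)] an exact equilibrium exists;
\item[(ii)] every exact equilibrium selects a proposal of quality $\opt$;
\item[(iii)] if all $g_{ij}\le Gw_i$ and $b>\eps G$, then so does every $(1+\eps)$-equilibrium.
\end{enumerate}
\end{theorem}

Let $m=5000$ and fix any set $P$ of $2m$ experts, the \emph{panel}. Let $R_\ell=\{i\in P:r_{i\ell}=1\}$. The selection rule is
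\[
x(\rr)=\text{the first $\ell$ with $|R_\ell|\ge m-2$, or $k$ if there is none.}
\]
Each expert outside the panel receives $2bw_i$. The weights and the outside ballots matter only through the rewards of the panel.

The idea behind these rewards is as follows. By (E2), a vote is honest whenever flipping it leaves the voter's utility unchanged. We arrange this indifference for a set of votes that suffices to prove the winner optimal. The remaining votes are rewarded for widening the winner's lead until nobody is pivotal. The difficulty is that the mechanism must work out, from the ballots alone, which votes play which role.

\subsection{Certificates and Padding}

Throughout this subsection, fix a proposal $j$ and the ballots outside the panel. A \emph{pattern} is a set $Y\subseteq P\times U$ of cells. The cell $(i,\ell)$ lies in row $i$ and column $\ell$, and we write $Y_\ell=\{i:(i,\ell)\in Y\}$. We use $+$ and $-$ for adding and removing one element.

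The \emph{$j$-pattern} of a profile records the panel's votes that favour $j$:
\[
Y_j=R_j,\qquad Y_\ell=P\setminus R_\ell\quad(\ell\ne j).
\]
This is a bijection between the panel's profiles and patterns. Put $d_\ell=w(P)+\sum_{i\notin P}w_i(r_{i\ell}-r_{ij})$, and call $Y$ \emph{sufficient} if
\begin{equation}\label{eq:suff}
w(Y_j)+w(Y_\ell)\ge d_\ell\qquad\text{for all }\ell\ne j.
\end{equation}
This says exactly that $j$ has the largest approving weight in the corresponding profile, with ties allowed. Supersets of sufficient patterns are sufficient. A \emph{certificate} is an inclusion-minimal sufficient pattern.

Column $j$ of $Y$ is \emph{small} if $|Y_j|\le m-1$, and a column $\ell\ne j$ is small if $|Y_\ell|\le m+3$. A certificate is \emph{weak} if it has a small column. We enlarge weak certificates using the next lemma.

\begin{lemma}\label{lem:pad}
\begin{enumerate}
\item[(a)] There is an injection $\mu$ that maps each $S\subseteq P$ with $|S|\le m-1$ to a superset in $P$ of size at least $m+1$.
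\item[(b)] For every antichain $\cA$ of subsets of $P$ and every residue $\rho$ modulo $15$, there is an injection $\pi_{\cA,\rho}$ that maps each $A\in\cA$ with $|A|\le m+3$ to a superset in $P$ whose size is even, at least $m+6$, and congruent to $\rho$ modulo $15$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the inclusion graph between the sets of size $\alpha<m$ and those of size $2m-\alpha$ is regular and bipartite. Take a perfect matching for each $\alpha$.

For (b), choose $\nu_1\in\{m+6,m+8,\dots,m+34\}$ congruent to $\rho$. Let $\nu_2=\nu_1+30$ and $D=\binom{2m}{\nu_1}+\binom{2m}{\nu_2}$. For $y\in\{34,64\}$, Bernoulli's inequality gives
\[
\binom{2m}{m+y}\Big/\binom{2m}{m}=\prod_{u=1}^{y}\Big(1-\frac{y}{m+u}\Big)\ge\Big(1-\frac ym\Big)^y\ge\Big(1-\frac{y^2}{2m}\Big)^2 .
\]
Hence $D/\binom{2m}{m}\ge0.8844^2+0.5904^2>1$.

Join each $A\in\cA$ of size $\alpha\le m+3$ to each superset $B$ of size $\nu\in\{\nu_1,\nu_2\}$, by an edge of weight $\binom{2m}{\alpha}/\big(D\binom{\nu}{\alpha}\big)$. Since $\binom{2m}{\alpha}\binom{2m-\alpha}{\nu-\alpha}=\binom{2m}{\nu}\binom{\nu}{\alpha}$, the weights at $A$ sum to $1$. Each edge has weight at most $\binom{\nu}{\alpha}^{-1}$, so the weights at $B$ sum to at most $1$ by the LYM inequality. Hall's theorem gives the injection.
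\end{proof}

Fix these injections. For $S\subseteq P$ and $\ell\ne j$, let $\cA_\ell(S)$ be the antichain of minimal sets $B\subseteq P$ with $w(S)+w(B)\ge d_\ell$. Every certificate $A$ has $A_\ell\in\cA_\ell(A_j)$. Define the \emph{checksum}
\[
\sigma(Y)=2|Y_j|+\sum_{\ell\ne j}|Y_\ell|\pmod{15}.
\]
Each weak certificate $A$ has a type $\tau\in\{1,2,3\}$. We enlarge its small columns, leaving the others unchanged, to obtain a pattern $c(A)\supseteq A$ with checksum $5\tau$.
\begin{itemize}
\item \textbf{Type 1: only column $j$ is small.} Let $\cA$ be the antichain of minimal sets $S$ with $w(S)+w(A_\ell)\ge d_\ell$ for all $\ell\ne j$. It contains $A_j$. Replace $A_j$ by $\pi_{\cA,\rho}(A_j)$, with $\rho$ chosen to give the required checksum. This is possible because $2$ is invertible modulo $15$.
\item \textbf{Type 2: column $j$ is not small.} Replace each small column $A_\ell$ by $\pi_{\cA_\ell(A_j),\rho_\ell}(A_\ell)$. Take $\rho_\ell=0$ except in the first such column, where $\rho_\ell$ is chosen to give the required checksum.
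\item \textbf{Type 3: column $j$ and some other column are small.} Replace $A_j$ by $\mu(A_j)$. Treat the other small columns as in type 2, using the antichains $\cA_\ell(A_j)$ of the original set $A_j$.
\end{itemize}
In types 2 and 3, each column $\ell\ne j$ of $c(A)$ has exactly one of the following forms:
\begin{itemize}
\item[(F1)] it equals $A_\ell$, and so belongs to $\cA_\ell(A_j)$;
\item[(F2)] it has even size and consists of $A_\ell$ and at least two more experts, and so does not belong to $\cA_\ell(A_j)$.
\end{itemize}

\begin{lemma}\label{lem:decode}
The map $c$ is injective. In types 2 and 3, the type and column $j$ of $c(A)$ determine $A_j$.
\end{lemma}
\begin{proof}
The checksum determines the type. In type 1, the unchanged columns determine $\cA$ and the size of column $j$ determines $\rho$, so we can invert $\pi_{\cA,\rho}$. In types 2 and 3, column $j$ is $A_j$ or $\mu(A_j)$, respectively, which determines $A_j$. Membership in $\cA_\ell(A_j)$ then distinguishes (F1) from (F2). In case (F2) the size of the column determines $\rho_\ell$, and we invert the injection.
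\end{proof}

\begin{definition}[Accepted and Protected Patterns]
A pattern $Y$ is \emph{padded} if $Y=c(A)$ for a weak certificate $A$, and its \emph{core} is then $A$. It is \emph{plain} if it is sufficient and contains no weak certificate, and its core is then $Y$ itself. It is \emph{accepted} if it is padded or plain.

A pattern is \emph{protected for $i\in P$} if it is accepted, or if it equals $Y-e$ for an accepted $Y$ and a cell $e$ in row $i$ of the core of $Y$.
\end{definition}

No pattern is both padded and plain, so cores are well defined by Lemma \ref{lem:decode}. Every core is sufficient. An accepted pattern has no small column: this holds by construction if it is padded, and a plain pattern contains a certificate that is not weak.

Experts will receive the top reward exactly at the patterns protected for them. The next lemma will make the votes outside a core strictly optimal.

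\begin{lemma}\label{lem:strict}
Let $A'$ be a weak certificate and let $e'\notin A'$ be a cell in row $i$. The pattern $Z$ obtained from $c(A')$ by flipping $e'$ is not protected for $i$.
\end{lemma}
\begin{proof}
Since $Z\supseteq A'$, no plain pattern contains $Z$. A flip changes the checksum by $\pm2$ in column $j$ and by $\pm1$ elsewhere. Moreover,
\begin{equation}\label{eq:res}
\text{the residues $5\tau+u$, for $\tau\in\{1,2,3\}$ and $u\in\{-2,\dots,2\}$, are distinct modulo $15$.}
\end{equation}
So $Z$ is not padded. It remains to exclude $Z=c(A)-e$ with $e\in A$ in row $i$.

In that case, \eqref{eq:res} shows that $A$ and $A'$ have the same type, that $Z=c(A')-e'$, and that $e$ and $e'$ are both in column $j$ or both outside it. If $e=e'$, then $A=A'$ by Lemma \ref{lem:decode}, contradicting $e\in A$ and $e'\notin A'$. As the two cells share a row, they must lie in distinct columns $\ell,\ell'\ne j$, respectively.

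Column $\ell'$ of $c(A')$ was enlarged, because it contains the cell $e'\notin A'$. So the common type is 2 or 3, and this column has form (F2). The patterns $c(A)$ and $c(A')$ agree in column $j$, and hence $A_j=A'_j$. Now $c(A)_{\ell'}=c(A')_{\ell'}-i$ has odd size and strictly contains $A'_{\ell'}\in\cA_{\ell'}(A_j)$. It therefore has neither form (F1) nor form (F2), a contradiction.
\end{proof}

The following lemma will let us rule out equilibria at all patterns that are not accepted.

\begin{lemma}\label{lem:two}
If $Z$ is not accepted, there are at least two panel members for whom it is not protected.
\end{lemma}
\begin{proof}
Let $E$ be the set of cells $e\notin Z$ such that $Z+e$ is accepted and has $e$ in its core. We need two rows that miss $E$, and we may assume $E\ne\emptyset$. Since accepted patterns have no small column, $|Z_j|\ge m-1$ and $|Z_\ell|\ge m+3$ for all $\ell\ne j$. Thus $|Z_j\cap Z_\ell|\ge2$. Consequently we are done whenever $E$ lies within column $j$ and one other column $\ell$, since the rows in $Z_j\cap Z_\ell$ then miss $E$.

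If $Z$ violates \eqref{eq:suff} for some $\ell$, then $E$ lies within columns $j$ and $\ell$. So suppose that $Z$ is sufficient. As it is not plain, it contains a weak certificate, and so $Z+e$ is padded for every $e\in E$. By \eqref{eq:res}, these patterns all have the same type, and $E$ lies entirely inside or entirely outside column $j$. Only the second possibility needs further argument.

\smallskip\noindent\textbf{Type 1.} Suppose that $e,e'\in E$ lie in different columns $\ell,\ell'$. Write $Z+e=c(A)$ and $Z+e'=c(A')$. Only column $j$ is enlarged in type 1, so $(A-e)_\ell=Z_\ell=A'_\ell$. Since $A$ is minimal and $A'$ is sufficient,
\[
w(A_j)+w(Z_\ell)<d_\ell\le w(A'_j)+w(Z_\ell).
\]
Thus $w(A_j)<w(A'_j)$. Column $\ell'$ gives the opposite inequality, a contradiction. So $E$ lies in a single column.

\smallskip\noindent\textbf{Types 2 and 3.} By Lemma \ref{lem:decode}, the cores of the patterns $Z+e$, $e\in E$, all have the same column $j$, say $S$. Call $\ell\ne j$ \emph{defective} if $w(S)+w(Z_\ell)<d_\ell$, or if $|Z_\ell|$ is odd and $Z_\ell\notin\cA_\ell(S)$. Such a column has neither form (F1) nor form (F2). So if a defective column exists, it contains all of $E$, and we are done.

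Suppose that none exists. Take $e=(i,\ell)\in E$ and write $Z+e=c(A)$, so that $i\in A_\ell$. If column $\ell$ of $c(A)$ had form (F1), then $Z_\ell=A_\ell-i$ and $\ell$ would be defective by minimality of $A_\ell$. So it has form (F2). Then $|Z_\ell|$ is odd, and hence $Z_\ell\in\cA_\ell(S)$. For each of the at least two experts $z\in Z_\ell\setminus A_\ell$, the set $A_\ell-i+z$ is a proper subset of $Z_\ell$. Therefore
\[
w(S)+w(A_\ell)-w_i+w_z<d_\ell\le w(S)+w(A_\ell),
\]
and $w_z<w_i$. So whenever row $i$ meets $E$, at least two panel members are strictly lighter than $i$. The rows of two lightest panel members therefore miss $E$.
\end{proof}

\subsection{The Reward Function}

We call a profile $\rr$ accepted, or protected for $i$, if its $j$-pattern is, where $j=x(\rr)$ and the outside ballots are those of $\rr$.

Suppose that the $j$-pattern of a profile has no small column. Then $|R_j|\ge m$ and $|R_\ell|\le m-4$ for all $\ell\ne j$. The selection rule therefore gives the following stability property.
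\begin{itemize}
\item[(S)] Proposal $j$ wins. It still wins after any one expert changes her ballot, and also if one further vote on $j$ is then flipped.
\end{itemize}

\begin{lemma}\label{lem:mover}
Each profile $\rr$ that is not accepted can be assigned a \emph{mover} $i\in P$ such that $\rr$ is not protected for $i$, the profile $\rr'=\rr\oplus(i,x(\rr))$ has the same winner as $\rr$, and $i$ is not the mover of $\rr'$.
\end{lemma}
\begin{proof}
Form a graph on the profiles. For $i\in P$, join $\rr$ and $\rr\oplus(i,x(\rr))$ by an edge labelled $i$ if they have the same winner. Each profile has at most one edge with each label. Call an edge at $\rr$ \emph{available to $\rr$} if $\rr$ is not protected for its label.

We claim that a profile $\rr$ that is not accepted has two available edges. Let $j=x(\rr)$. If $\rr$ is protected for someone, its $j$-pattern is one flip away from an accepted one. By (S), all $2m$ edges at $\rr$ are present, and Lemma \ref{lem:two} gives the claim. Otherwise every edge at $\rr$ is available. If $|R_j|\le2m-2$, there are two ways to add an approval of $j$. If $|R_j|\ge2m-1$, there are two ways to remove one. In both cases the winner is unchanged, which proves the claim.

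Let each such profile put weight $1/2$ on each of two available edges. An edge receives total weight at most $1$, so by Hall's theorem these profiles can be assigned distinct available edges. The mover of $\rr$ is the label $i$ of its edge. The other endpoint is not assigned this edge, so it does not have $i$ as its mover.
\end{proof}

Fix such an assignment; accepted profiles have no mover. We complete the definition of $\MP$ by paying each $i\in P$
\[
f_i=w_i\cdot\begin{cases}
2b,&\text{if $\rr$ is protected for $i$},\\
0,&\text{if $i$ is the mover of $\rr$},\\
b,&\text{otherwise}.
\end{cases}
\]
These rewards depend only on $b$, the ballots and the weights. In particular, they can be paid without observing whether the winner is good.

\subsection{Equilibria of $\MP$}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The utility of an expert outside the panel does not depend on her ballot. Let these experts vote honestly, so that they satisfy (E1) and (E2). Let $j$ be optimal, and let $H$ be the $j$-pattern of the honest profile. Then $H$ is sufficient. If $H$ is plain, put $Y=H$. Otherwise choose a weak certificate $A\subseteq H$ and put $Y=c(A)$. Let the panel cast the ballots whose $j$-pattern is $Y$.

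By (S), proposal $j$ wins and no expert can change this. The profile is accepted, so everyone receives her largest possible reward. Hence (E1) holds with $\eps=0$, whatever the external rewards are.

If $Y=H$, there are no false votes. Otherwise $A\subseteq H\cap Y$, so every false vote lies in a cell outside $A$. By Lemma \ref{lem:strict}, correcting such a vote of expert $i$ lowers her reward from $2bw_i$ to at most $bw_i$. The winner does not change, so (E2) holds.
\end{proof}

\subsection{Price of Anarchy of $\MP$}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Let $\rr$ be an equilibrium as in (ii) or (iii), and let $j=x(\rr)$. By (E2), the experts outside the panel are honest.

Suppose that $\rr$ is not accepted, and let $i$ be its mover. Her utility is $p_{ij}g_{ij}$. By Lemma \ref{lem:mover}, flipping her vote on $j$ keeps the winner and raises her utility by at least $bw_i$. This violates (E1) when $\eps=0$. It also does so under the assumptions of (iii), since then $bw_i>\eps Gw_i\ge\eps u_i(\rr)$.

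Thus the $j$-pattern $Y$ of $\rr$ is accepted. Let $V$ be its core and let $e=(i,\ell)\in V$. By (S), flipping this vote keeps $j$ as the winner. The resulting pattern $Y-e$ is protected for $i$, so her reward is unchanged too. By (E2), the vote is honest.

Hence $V$ is contained in the $j$-pattern $H$ of the honest profile. Since $V$ is sufficient, so is $H$. As the outside ballots are honest, \eqref{eq:suff} for $H$ says that $\Qual[j]\ge\Qual[\ell]$ for every $\ell$.
\end{proof}

\section{Conclusions and Open Problems}

With at least $10^4$ semi-strategic experts, approval ballots and arbitrarily small rewards suffice to guarantee that an exact pure equilibrium exists and that every such equilibrium is optimal. Theorem \ref{thm:main} determines what is achievable in the model for that many experts. It is not a practical protocol, since its rewards are defined through very large matchings. Both of our mechanisms also rely on the complete-information nature of pure equilibria, as the teller or the panel must anticipate the other ballots. Several questions remain.
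\begin{itemize}
\item We have not optimised the constant $10^4$. For $3\le n<10^4$ regular experts with unequal weights, we show only that the best Price of Anarchy compatible with the existence of exact equilibria lies in $[1,\varphi]$. Is it always $1$?
\item What can be guaranteed when experts are uncertain about each other's beliefs, or can collude?
\item Do the guarantees extend to the repeated game of \cite{ABLM}, in which votes also affect future weights?
\end{itemize}

\end{document}
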